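# Exact conditions for the consistency of linear interpolation with maximum entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear interpolation with maximum entropy (LIME) weights the $k$ nearest neighbors of a test point by trading the $q$th power of an interpolation error against $\lambda$ times the entropy of the weights. The consistency theorem of Gupta, Gray and Olshen covers fixed $\lambda$ and bounded features. We show that, with $n$ samples in $d$ dimensions, the LIME classifier is consistent for every distribution if and only if $\liminf n\lambda_n^{d/q}/k_n>0$. Under this condition LIME regression is consistent in probability for every integrable response, with no assumption on the features. We also find the exact condition for the largest weight to vanish, which takes different forms for $d=1$, $d=2$ and $d\ge3$. Finally, we show that the conjecture of Gupta, Gray and Olshen on unbounded features is false in general, and we determine the critical growth exponent of $k_n$ for it.

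**Index Terms**

nonparametric statistics, nearest neighbors, maximum entropy, linear interpolation, universal consistency

## I. THE CONSISTENCY PROBLEM

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, with features in $\mathbb R^d$ and real responses. A local averaging rule estimates $m(x)=E[Y\mid X=x]$ by

$$\hat Y(x)=\sum_i w_iY_i,\tag{1}$$

where the probability vector $w$ depends on $x$ and the training features. For labels in $\{0,1\}$, the associated classifier chooses 1 when $\hat Y(x)>1/2$. Three questions arise as $n$ grows:

- Does the error of the classifier approach the Bayes error for every distribution? (*universal Bayes risk consistency*)
- Does the influence of each single label disappear? (*vanishing weights*)
- Does $\hat Y(X)$ approach $m(X)$ in mean when the responses are unbounded? (*$L^r$ consistency*)

Stone [1] answered all three affirmatively for uniform weights on the $k_n$ nearest neighbors, provided that

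$$k_n\to\infty,\qquad k_n/n\to0.\tag{2}$$

We assume (2) throughout. Weights designed to cancel first-order bias are more delicate. Stone trimmed the local linear weights to make them universally consistent, and Kohler [2] obtained universal consistency of local polynomial estimates by constraining their coefficients. Simplicial interpolation, studied by Belkin, Hsu and Mitra [3], does not average away label noise.

Gupta, Gray and Olshen [4] introduced LIME, which reduces first-order bias while keeping the weights nonnegative. Their main theorem, proved by Friedlander and Gupta [5], states that LIME with a fixed entropy parameter $\lambda$ is consistent in Stone's sense when $X$ is bounded. They conjectured an extension to unbounded $X$ and asked for a theory of the choice of $\lambda$. To our knowledge, their theorem has remained the strongest consistency result for LIME. Györfi, Pestov, Walk and Weiss [6] recently studied unbounded responses for ordinary nearest neighbors in metric spaces. They found divergence of the mean squared error in a space where classification is universally consistent. We shall see that LIME has such a separation already on the real line.

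This paper answers the first two questions for LIME by necessary and sufficient conditions, and gives a sharp exponent for the third. Proofs are in the appendix.

## II. THE LIME WEIGHTS

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and closed balls $B(x,\rho)$, and fix $q\ge1$. Let $J$ index the $k=k_n$ nearest neighbors of $x$, and let $R=R(x)$ be the distance to the $k$th. Ties are broken by iid uniform marks attached to the points, which gives the same law as breaking them by index.

For $\lambda>0$, the LIME weights are the unique probability vector on $J$ that minimizes

$$\Big\|\sum_{i\in J}w_iX_i-x\Big\|^q-\lambda H(w),\qquad H(w)=-\sum_{i\in J}w_i\ln w_i .$$

This includes the $l_p$ distortions of the consistency theorem in [4] and the squared error used in its experiments. Write $\hat Y_\lambda$ for the estimate (1), $H$ for the entropy of the minimizer, and $\hat x=\sum w_iX_i$. Three scales will recur:

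$$\ell=\lambda^{1/q},\qquad r_n=(k_n/n)^{1/d},\qquad \tau_n=n\lambda_n^{d/q}.$$

The letters $c$ and $C$ denote positive constants that may depend on $d$, $q$, the norm and other fixed parameters, but not on $n$.

### A. The Entropy Bounds the Exponent

The exponential form of entropy maximizers goes back to Kullback [7]. For LIME it appears in [4] and [5], and [5] also bounds the exponent. We need the following version, in which (3) carries the geometric information.

*Lemma 1 (Exponential form):* There is an affine function $g$, with gradient $a$, such that $w_i=e^{-g(X_i)}$ for $i\in J$ and

$$g(y)\le H+(\|y-x\|/\ell)^q\quad\text{for all }y\in\mathbb R^d,\tag{3}$$

$$\#\{i\in J:g(X_i)\le u\}\le e^u\quad\text{for all }u\in\mathbb R,\tag{4}$$

$$R\|a\|_*\le q(R/\ell)^q,\qquad \max_i w_i\le e^{2R\|a\|_*}/k.\tag{5}$$

If $n_x\ge1$ of the neighbors coincide with $x$, then

$$(\|\hat x-x\|/\ell)^q\le H-\ln n_x\le\ln(k/n_x).\tag{6}$$

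We also use Stone's lemma [1]; see [8] for general norms.

*Lemma 2 (Stone):* For every distribution, $E\sum_{i\in J}|Y_i|\le Ck\,E|Y|$, where the test point is $X$ and $C$ depends only on the norm.

### B. A Density Keeps the Weights Comparable

Write the law of $X$ as $\mu=\mu_a+\mu_s$, with $\mu_a$ absolutely continuous and $\mu_s$ singular.

*Lemma 3 (Local behavior):* For $\mu_s$-almost every $x$, $R(x)/r_n\to0$ in probability. For $\mu_a$-almost every $x$, $R(x)/r_n$ converges in probability to a finite constant, and with probability tending to one $R\|a\|_*\le C$ simultaneously for all $\lambda>0$.

## III. UNIVERSAL CONSISTENCY

The first theorem makes no boundedness assumption on the features and says exactly how fast $\lambda$ may decrease.

*Theorem 1 (Universal consistency):* For any positive sequence $\lambda_n$, the following are equivalent.

(a) $\liminf_n\tau_n/k_n>0$.

(b) For every distribution with $E|Y|<\infty$,
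$$\sup_{\lambda\ge\lambda_n}|\hat Y_\lambda(X)-m(X)|\to0\quad\text{in probability}.$$

(c) The classifier with parameter $\lambda_n$ is Bayes risk consistent for every distribution on $\mathbb R^d\times\{0,1\}$.

(d) That classifier is Bayes risk consistent for every such distribution with bounded $X$.

If $X$ has a density, the convergence in (b) holds with the supremum taken over all $\lambda>0$.

Because of the supremum, $\lambda$ may be selected from the data in any way, for example by cross-validation, subject to $\lambda\ge c(k_n/n)^{q/d}$. For bounded $Y$, the convergence holds in every $L^r$ with $r<\infty$. Applying (b) to class indicators covers any finite number of classes.

Sufficiency follows quickly from Section II. For necessity we construct a distribution that, at infinitely many scales, makes LIME move a fixed share of its weight onto a set of very small probability.

## IV. VANISHING WEIGHTS

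Lemma 4 of [4] shows that the largest weight vanishes for fixed $\lambda$. This property survives below the threshold of Theorem 1, to an extent that depends on the dimension.

*Theorem 2 (Vanishing weights):* For any positive sequence $\lambda_n$, the following are equivalent.

(a) The sequence satisfies
$$\begin{cases}\liminf_n(\ln\tau_n)/\sqrt{k_n}\ge0,&d=1,\\ \liminf_n\tau_nk_n^3>0,&d=2,\\ \liminf_n(\ln\tau_n)/\ln k_n\ge1,&d\ge3.\end{cases}$$

(b) For every distribution of $X$, the weights at $X$ satisfy $\max_iw_i\to0$ in probability.

(c) $E|\hat Y_{\lambda_n}(X)-m(X)|^2\to0$ for every distribution with bounded $Y$ and continuous $m$.

When (a) fails, (b) and (c) fail for a bounded $X$.

For example, take squared error and $k_n\sim\sqrt n$. Theorem 1 requires $\lambda_n\ge cn^{-1/d}$. Theorem 2 requires $\lambda_n\ge\exp(-o(n^{1/4}))$ on the line, $\lambda_n\ge cn^{-5/2}$ in the plane, and $\lambda_n\ge n^{-1/d-o(1)}$ in higher dimensions.

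The main step toward sufficiency is deterministic.

*Lemma 4 (Few points have a dominant neighbor):* Fix $0<\delta<1$, and let $\Lambda_n\ge2$ satisfy

$$\ln\Lambda_n=o(\sqrt{k_n})\ \ (d=1),\qquad \Lambda_n=o(k_n^2)\ \ (d=2),\qquad \ln\Lambda_n=o(\ln k_n)\ \ (d\ge3).$$

Take any $n+1$ points, repetitions allowed, and treat each as a test point for the others, with a common $\lambda$. The number of points with $\max_iw_i\ge\delta$ and $R\le\Lambda_n\ell$ is $o(n)$, uniformly over the configuration, the resolution of ties and $\lambda$.

## V. UNBOUNDED RESPONSES

### A. Moments Determine a Critical Neighborhood Size

The conjecture at the end of [4] is that, for fixed $\lambda$, LIME is $L^r$ consistent whenever $1<r<p$, $E|Y|^p<\infty$ and $E\|X\|^p<\infty$. We allow separate moments for $X$ and $Y$.

*Theorem 3 (Critical exponent):* Fix $\lambda>0$, $1\le r<p<\infty$ and $s>0$, and put

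$$\gamma^*=\frac{(p-r)s}{ps+rd}.$$

(a) If $k_n=O(n^{\gamma^*})$, then $E|\hat Y_\lambda(X)-m(X)|^r\to0$ for every distribution with $E|Y|^p<\infty$ and $E\|X\|^s<\infty$.

(b) If $k_n\ge n^\gamma$ infinitely often for some $\gamma>\gamma^*$, then some such distribution has $\limsup_nE|\hat Y_\lambda(X)-m(X)|^r=\infty$.

Thus, for $k_n\sim n^\gamma$, the conjecture is true exactly when $\gamma\le p(p-r)/(p^2+rd)$.

### B. No Tail Condition Suffices When $r=p$

Stone's definition asks for $L^p$ convergence given only $E|Y|^p<\infty$. For that definition, both restrictions in [4] are needed.

*Theorem 4 (Consistency in Stone's sense):* Let $1\le p<\infty$, and let $k_n$ be any sequence satisfying (2).

(a) For fixed $\lambda$ and any nondecreasing $\psi:[0,\infty)\to[0,\infty)$, some distribution has $E\psi(\|X\|)<\infty$, $E|Y|^p<\infty$ and $\limsup_nE|\hat Y_\lambda(X)-m(X)|^p=\infty$.

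(b) $\hat Y_{\lambda_n}$ is $L^p$ consistent for every distribution with bounded $X$ and $E|Y|^p<\infty$ if and only if $\liminf_n\lambda_n>0$.

In the counterexamples for Theorems 3 and 4, $X$ has a density, as assumed in [4], and the response is noiseless.

## VI. DISCUSSION

For classification, the tails of the features play no role. The only requirement is that the length $\lambda_n^{1/q}$ be at least a constant multiple of $(k_n/n)^{1/d}$, and even this is unnecessary when the features have a density. For regression in mean, the danger comes from remote neighborhoods in which a rare, large response receives too much weight.

Several questions remain open. Theorem 3 does not decide sequences with $k_n=n^{\gamma^*+o(1)}$ for which $k_n/n^{\gamma^*}$ is unbounded. We have also not treated almost sure convergence, rates of convergence, or a data-dependent choice of $k$.

## APPENDIX

*Proof:* [Lemma 1 (Exponential Form)] All weights are positive. Otherwise, moving a fraction $\epsilon$ of the way toward the uniform weights would gain entropy of order $\epsilon\ln(1/\epsilon)$ at a distortion cost of $O(\epsilon)$.

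The first-order condition therefore gives a subgradient $\lambda a$ of $\|\cdot\|^q$ at $\hat x-x$ for which $a'X_i+\ln w_i$ is constant on $J$. Set $g(y)=H+a'(y-\hat x)$. Both $g(X_i)$ and $-\ln w_i$ have $w$-mean $H$, so they are equal. The subgradient inequality
$$\lambda a'(y-\hat x)\le\|y-x\|^q-\|\hat x-x\|^q$$
gives (3), and $\sum w_i=1$ gives (4).

Since $\|\hat x-x\|\le R$, we have $\lambda\|a\|_*\le qR^{q-1}$. Any two weights have ratio at most $e^{2R\|a\|_*}$, so (5) follows. Comparing the objective with its value at the uniform weights on the $n_x$ copies of $x$ gives (6). ∎

*Proof:* [Lemma 2 (Stone)] We recall the argument to cover ties. Put $f(x)=E[|Y|\mid X=x]$. Neighbors equal to $X$ contribute at most $kEf(X)$. By exchangeability of the $n+1$ marked points, the others contribute $E[f(X)N]$, where $N$ counts the points $X_i\ne X$ having $X$ as a neighbor.

Cover the unit sphere by $C$ sets of diameter less than 1, and form the corresponding cones with vertex $X$. If $y,z$ lie in one cone and $0<\|y-X\|\le\|z-X\|$, the triangle inequality gives $\|z-y\|<\|z-X\|$. Only the first $k$ points of each cone, in order of distance from $X$, can therefore be counted. Hence $N\le Ck$. ∎

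*Proof:* [Lemma 3 (Local Behavior)] We use two facts on differentiation of measures [9, Ch. 7]. For $\mu_s$-almost every $x$, $\mu(B(x,\rho))/\rho^d\to\infty$ as $\rho\to0$. For $\mu_a$-almost every $x$, the density $f$ of $\mu_a$ satisfies $0<f(x)<\infty$, and $\mu(x+\rho S)/\rho^d\to f(x)\operatorname{vol}(S)$ for every bounded Borel set $S$.

In the first case, for each $\epsilon>0$ the binomial count in $B(x,\epsilon r_n)$ has mean of larger order than $k$. So $R/r_n\to0$ in probability.

In the second case, Chebyshev's inequality shows that the count in $x+r_nS$, divided by $k$, tends in probability to $f(x)\operatorname{vol}(S)$. Thus $R/r_n\to\alpha$, where $f(x)\operatorname{vol}B(0,\alpha)=1$. Let $\{u_j\}$ be a finite $1/8$-net of the sphere of radius $1/2$. With probability tending to one, $R\le2\alpha r_n$ and each ball $x+\alpha r_nB(u_j,1/8)$ contains at least $8^{-d}k/2$ neighbors.

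Whatever $a$ is, one of these balls has $a'(y-x)\le-\alpha r_n\|a\|_*/4$ throughout. Since $g(x)\le H\le\ln k$, inequality (4) gives
$$8^{-d}k/2\le k\exp(-\alpha r_n\|a\|_*/4).$$
Hence $R\|a\|_*\le8\ln(2\cdot8^d)$, for every $\lambda$. ∎

*Proof:* [Theorem 1 (Sufficiency)] Under (a), $r_n/\ell$ is bounded uniformly over $\lambda\ge\lambda_n$. By Lemma 3, $R(X)/r_n$ is bounded in probability. So by (5), for every $\epsilon>0$ there is an $A$ such that, for large $n$, with probability at least $1-\epsilon$ we have $R\|a\|_*\le A$ for all $\lambda\ge\lambda_n$. If $X$ has a density, Lemma 3 gives this for all $\lambda>0$ without (a).

Let $U_i=(X_i-X)/R$, with $U_i=0$ if $R=0$, and define
$$S_n(b)=\frac1k\sum_{i\in J}e^{-b'U_i}(Y_i-m(X)).$$
The weights are proportional to $e^{-Ra'U_i}$. On the event above, the supremum in (b) is therefore at most $e^A\sup_{\|b\|_*\le A}|S_n(b)|$.

Fix such a $b$. The quantity $S_n(b)$ is linear in the response, and Lemma 2 gives $E|S_n(b)|\le Ce^AE|Y|$. Consider responses $\phi(X)+\varepsilon$, with $\phi$ bounded and uniformly continuous, $\varepsilon$ bounded, and $E[\varepsilon\mid X]=0$. These are dense in $L^1$. For them, the contribution of $\phi$ tends to zero in $L^1$ because $R\to0$ in probability, and the contribution of $\varepsilon$ has second moment $O(1/k)$. Hence $E|S_n(b)|\to0$ for every integrable response.

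On $\{\|b\|_*\le A\}$, the function $S_n$ has Lipschitz constant at most $e^Ak^{-1}\sum_J|Y_i-m(X)|$. Its expectation is bounded by Lemma 2, so a finite net gives $E\sup_b|S_n(b)|\to0$. This proves (b) and the assertion about densities.

The excess classification risk is at most $2E|\hat Y(X)-m(X)|$, so (b) implies (c). Clearly (c) implies (d). The implication from (d) to (a) is proved below. ∎

*Proof:* [Lemma 4 (Few Points Have a Dominant Neighbor)] Call the points to be counted *bad*. Each has its own $g,a,H$ and $R$. For large $k$, (5) shows that a bad point has $R>\ell$ and $a\ne0$.

*Cells.* A bad point has *scale* $j$ if $\rho<R\le2\rho$, where $\rho=2^j\ell$ and $0\le j\le\log_2\Lambda_n$. At each scale choose a maximal $\rho/2$-separated set of bad points as centers. Assign every bad point of that scale to a center within distance $\rho/2$, and call the resulting groups *cells*.

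A cell has diameter at most $\rho$, so its members are neighbors of one another. The ball of radius $3\rho$ about its center contains all their neighbors, and these balls have bounded overlap. Consequently, at each scale:

- there are at most $Cn/k$ cells;
- each of the $n+1$ points is a neighbor of members of at most $C$ cells.

*Dimension $d\ge3$.* A weight of at least $\delta$ forces $H\le\ln2+(1-\delta)\ln k$. By (3) and (4), a bad point has at most $6k^{1-\delta}$ neighbors within distance $\ell$. A cell of scale $j$ splits into $C2^{jd}$ sets of diameter at most $\ell$. Summing over cells and scales gives at most $Cnk^{-\delta}\Lambda_n^d=o(n)$ bad points.

*A crowded slab.* The other two cases need one more observation. Since $\sum w_ig(X_i)=H$, a bad point satisfies

$$\sum_{i\in J}w_i(g(X_i)-H)_+=\sum_{i\in J}w_i(H-g(X_i))_+\ge\delta(H+\ln\delta)\ge\delta H-1.\tag{7}$$

Suppose that a set $I\subset J$ contributes more than $\delta H/2+16$ to the left side. Then some integer $t\ge\delta H/2$ satisfies

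$$\#\{i\in I:H+t-1<g(X_i)\le H+t\}\ge e^{H+3t/4-1}.\tag{8}$$

Otherwise the members of $I$ in each such slab would have total weight at most $e^{-t/4}$, and the contribution of $I$ would be at most $\delta H/2+\sum_{t\ge1}te^{-t/4}\le\delta H/2+16$.

*Dimension $d=1$.* A cell has at most $2(e^u+1)$ members $x$ with $g(x)\le u$. To see this, apply (4) to the leftmost such member with $a<0$ and to the rightmost with $a>0$. Put $K=1+\ln(8/\delta^2)$. The bad points with $g(x)\le\frac12\ln k+K$ then number at most $C(n/k)\sqrt k\ln\Lambda_n=o(n)$.

Now let $x$ be bad with $g(x)>\frac12\ln k+K$, so that $H>\frac12\ln k$ by (3). Put $\epsilon=1/\ln k$, and call a neighbor $z$ *inner* if $\|z-x\|\le(1-\epsilon)R$. The neighbor of weight at least $\delta$ shows that $R\|a\|_*\ge g(x)+\ln\delta$.

A neighbor $z$ with $g(z)>H$ lies on the side of $x$ where $g$ increases. If it is not inner, then
$$g(z)\ge g(x)+(1-\epsilon)R\|a\|_*\ge(2-\epsilon)g(x)+\ln\delta\ge\ln(8k/\delta).$$
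Since $ue^{-u}$ decreases for $u\ge1$, these neighbors contribute at most $(\delta/8)\ln(8k/\delta)\le\delta H/4+1$ to the left side of (7). For large $k$, (8) therefore applies to the inner neighbors. With $h=\lceil H\rceil$, there are at least $e^{h-2}k^{3\delta/16}$ of them.

If $z$ is an inner neighbor of $x$, then
$$\epsilon R(x)\le R(z)\le2R(x).$$
Indeed, the open ball of radius $R(x)$ about $x$ holds at most $k$ of the $n+1$ points, and the closed ball holds at least $k+1$. So a given $z$ is an inner neighbor of members of at most $C\ln\ln k$ cells, over all scales. Each cell has at most $Ce^h$ members with $\lceil H\rceil=h$.

Count the pairs $(x,z)$ for each $h$, and sum over $h\le1+\ln k$. The remaining bad points number at most $Cnk^{-3\delta/16}\ln k\,\ln\ln k=o(n)$.

*Dimension $d=2$.* Take $n$ so large that $\Lambda_n\le k^2$, and fix $H_0>34/\delta$. Constants below do not depend on $H_0$.

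To a bad point $x$ with $H\le H_0$, attach the half-plane $\Pi_x=\{g\le H+1\}$. If $H>H_0$, use (7) to choose $t$ satisfying (8) with $I=J$. Attach $\Pi_x=\{g\le H+t/2\}$, give $x$ the *type* $(h,t)$ with $h=\lceil H\rceil$, and say that $x$ *charges* the neighbors counted in (8). In both cases $\Pi_x\supset B(x,\ell)$ by (3).

Consider the members of one cell that have one type, or those with $H\le H_0$. By (4), each attached half-plane contains at most $M$ of the others, where $M=e^{h+t/2}$ or $M=e^{H_0+1}$ respectively. A directed graph with out-degrees at most $M$ can be properly colored with at most $2M+1$ colors. Split each color class again according to which of the four coordinate directions is closest to $-a$, and call that direction "up". We obtain at most $CM$ sets, called *chains*, in which no member lies in the half-plane of another.

Within a chain write $\Pi_x=\{y:y_2\ge L_x(y_1)-b_x\}$. Here the graph of $L_x$ is a line through $x$ with slope in $[-1,1]$, and $b_x\ge c\ell$. Distinct members satisfy

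$$(L_x-L_{x'})(x_1')>b_x,\qquad (L_x-L_{x'})(x_1)<0.\tag{9}$$

Their abscissas are thus distinct, and the slopes decrease from left to right. For each member except the first, $b_x$ is at most the product of the changes in slope and abscissa from its predecessor. By Cauchy–Schwarz, the sum of $\sqrt{b_x}$ over these members is at most $C(2^j\ell)^{1/2}$. This is the usual estimate in polygonal approximation of convex curves. It shows that

$$\#\text{chain}\le C2^{j/2},\qquad \#\{x\in\text{chain}:b_x>A\ell\}\le1+C2^{j/2}A^{-1/2}.\tag{10}$$

In particular, at most $Ce^{H_0}(n/k)\sqrt{\Lambda_n}=o(n)$ bad points have $H\le H_0$.

Next take a chain of type $(h,t)$ and a point $z$. If $x$ charges $z$, put $D_x=L_x(z_1)-z_2$. Since $g(x)\le H$ and $H+t/2<g(z)\le H+t$, we have $b_x<D_x\le2b_x$. If $x'$ and $x$ both charge $z$ and $z_1\le x_1'<x_1$, then (9) gives
$$D_x-D_{x'}=(L_x-L_{x'})(z_1)>b_x\ge D_x/2.$$
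So these depths at least double as we move to the right of $z$, and likewise to the left. Set $A=e^{2(h+t)}$. It follows that $z$ is charged by at most $C(h+t)$ members of the chain having $b_x\le A\ell$.

Let $N_j$ be the number of bad points of scale $j$ and type $(h,t)$. Each charges at least $e^{h+3t/4-2}$ points. In particular, $e^{h+3t/4}\le Ck$ if the type occurs. Combine the charging bound with the second part of (10), and sum over chains and cells:

$$N_j\le Ce^{h+t/2}\Big[\frac nk\big(1+2^{j/2}e^{-h-t}\big)+n(h+t)e^{-h-3t/4}\Big]\le Cn(h+t)e^{-t/4}.$$

Use this for the at most $C(h+t)$ scales with $ke^{-h-t}<2^{j/2}\le k$. For the smaller scales, the first part of (10) gives $N_j\le C(n/k)e^{h+t/2}2^{j/2}$, and these bounds sum to at most $Cne^{-t/2}$.

Thus at most $Cn(h+t)^2e^{-t/4}$ points have type $(h,t)$. Since $h\le1+2t/\delta$, the bad points with $H>H_0$ number at most $Cn\sum_{t\ge\delta H_0/2}t^3e^{-t/4}$. Divide by $n$, let $n\to\infty$, and then let $H_0\to\infty$. ∎

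*Proof:* [Theorem 2 (Sufficiency)] Assume (a). By exchangeability and Lemma 4,
$$P(\max_iw_i\ge\delta,\ R\le\Lambda_n\ell)\to0$$
for every admissible $\Lambda_n$. Note that $r_n/\ell=(k/\tau_n)^{1/d}$.

If $d\ne2$, then $\Lambda_n=2+(r_n/\ell)\ln k$ is admissible, and $P(R>\Lambda_n\ell)\to0$ by Lemma 3.

If $d=2$, then $r_n/\ell=O(k^2)$. Let $S$ be a Lebesgue null set carrying $\mu_s$. Lemma 3 provides $\epsilon_n\to0$ with $P(X\in S,\ R>\epsilon_nr_n)\to0$, and $\Lambda_n=2+\epsilon_nr_n/\ell$ is admissible. On $\{X\notin S\}$, Lemma 3 and (5) give $\max_iw_i\le C/k$ outside an event of vanishing probability. This proves (b).

Under the hypotheses of (c), the conditional variance of $\hat Y$ is at most $C\max_iw_i$. The conditional bias is bounded and tends to zero in probability, because $R\to0$ and $m$ is continuous. So (b) implies (c). Conversely, if $Y$ is a fair sign independent of $X$, the mean squared error is $E\sum w_i^2$. So (c) implies (b), for the same law of $X$. ∎

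The counterexamples use an auxiliary lemma. A *pattern* is a finitely supported distribution in $B(0,1)$. A *trial* draws a test point and $N$ training points independently from the pattern and computes the LIME weights on $k$ neighbors.

*Lemma 5 (Four patterns):* The following hold for every $N\in[3k,5k]$. On each event, the conclusion holds for every resolution of ties.

(a) There is an $M_0$ such that, for every integer $M\ge M_0$, some pattern has marked atoms of total probability $1/M$ and the following property. If $k\ge M_0M^2$ and $\ell\le9^{-M}$, then with probability at least $1/20$ some marked atom holds at most $6k/M^2$ training points and receives total weight at least $1/10$.

(b) Let $d=2$. For each $k$ there is a pattern such that $\ell\le ck^{-2}$ implies $P(\max_iw_i\ge1/200)\ge1/2$.

(c) Let $d\ge3$ and $0<\beta<1$. For each large $k$ there is a pattern such that $\ell\le k^{-\beta}$ implies $P(\max_iw_i\ge\beta/600)\ge1/20$.

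(d) For each $L\ge3$, some pattern has one marked atom, of probability $e^{-L}$, and the following property. If $k\ge\max(C,e^L)$ and $\ell\le1/(150L)$, then with probability at least $1/100$ the test point is unmarked and the marked atom receives total weight at least $1/(50L)$. Here $C$ is absolute.

*Proof:* [Lemma 5] Write $w(y)$ for the weight of one neighbor at $y$. Let $n_T$ and $T$ be the number and total weight of the training points at the test point. Let $n_W$ and $W$ be the same quantities for an outlying atom specified in each case. In (b) and (c) we omit a constant rescaling into the unit ball, which only multiplies $\ell$ by a constant.

(a) Work on a line, with the norm as unit of length, and let $\theta=2-1/M$. For $1\le i\le M$, put mass $1/(16M)$ at $8^{-i}$ and marked mass $M^{-2}$ at $\theta8^{-i}$. Put the remaining mass at 0.

With probability $1/16$ the test point $x$ is some $8^{-i}$; the outlying atom is then $\theta x$. For large $M_0$, Chebyshev's inequality shows that with conditional probability at least $4/5$,
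$$k/(8M)\le n_T\le k/M,\qquad k/M^2\le n_W\le6k/M^2,$$
and at most $k/2$ training points are nonzero. The neighbors are then all training points in $(0,2x)$, together with $n_0\in[k/2,k]$ points at 0.

Let $S=1-T-W$. The neighbors carrying $S$ lie in $[0,x/4]$. By (6), $|\hat x-x|\le9^{-M}\ln(8M)\le x/40$. Hence $39/40\le S/4+T+2W$, that is,
$$W\ge3S/4-1/40.$$
By the exponential form,
$$T=n_Tw(0)^{1-1/\theta}w(\theta x)^{1/\theta}\le\frac{n_T}{n_0}\Big(\frac{n_0}{n_W}\Big)^{1/\theta}\max(S,W)\le2M^{1/(2M-1)}\max(S,W).$$
Thus $T\le4\max(S,W)$, so $\max(S,W)\ge1/6$. In either case $W\ge1/10$.

(b) Use the uniform distribution on $(i/k,i^2/k^2)$, $1\le i\le k$. Let the test point be the $j$th atom. The affine function $\phi(y)=k^2y_2-2jky_1+j^2$ equals $(i-j)^2$ at the $i$th atom.

The sum of $e^{-\phi}$ over the training points has mean less than 10. With probability at least $1-e^{-3}-1/10$, this sum is at most 100 and $n_T\ge1$. In that case $n_T\le100$. Put $Q=\sum w_i\phi(X_i)=\phi(\hat x)$. Nonnegativity of relative entropy gives $H\le Q+\ln100$, and (6) gives
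$$Q\le Ck^2\|\hat x-x\|\le Ck^2\ell\,(Q+\ln100).$$
If $k^2\ell$ is small, then $1-T\le Q\le1/2$, and $w(x)\ge1/200$.

(c) Work in the first three coordinates. Let $M=\lceil k^{\beta/3}\rceil$, $L=6/\beta$, and $v_i=(1,i/M,i^2/M^2)$ for $1\le i\le M$. Put mass $1/16$ at 0, mass $1/(16M)$ at each $v_i$, and mass $1/k$ at each $Lv_i$. Put the rest at $(0,0,K)$, where $K=K(\beta)\ge1$ makes this the strictly farthest atom from every $v_i$.

With probability $1/16$ the test point is some $x=v_j$; the outlying atom is $Lx$. With conditional probability at least $1-e^{-3}-1/10-o(1)>4/5$, all of the following hold:

- $1\le n_W\le50$ and $1\le n_T\le k/M$;
- at least $k/8$ training points are at 0;
- fewer than $k$ training points differ from $(0,0,K)$, so all of these are neighbors.

The linear function $y_3-2(j/M)y_2+(j/M)^2y_1$ vanishes at $0$, $x$ and $Lx$, and is at least $M^{-2}$ at every other atom. By (6), those other atoms have total weight at most $CM^2k^{-\beta}\ln k=o(1)$. The first coordinate of $\hat x$ then gives $T+LW=1+o(1)$. On the other hand,
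$$T=n_Tw(0)^{1-1/L}w(Lx)^{1/L}\le(k/M)(8/k)^{1-1/L}\le8k^{-\beta/6}.$$
For large $k$ we obtain $W\ge1/(2L)$, and so $w(Lx)\ge\beta/600$.

(d) We describe the pattern dilated by $L$, so that $\ell\le1/150$. On a line, put mass $1/16$ at each of 0 and 1, marked mass $e^{-L}$ at the outlying atom $L$, and the rest at $-L$.

The test point is 1 with probability $1/16$. The count $n_W$ has mean at least $3ke^{-L}\ge3$, so Chebyshev's inequality gives $n_W\ge ke^{-L}$ with probability at least $1/4$. With probability $1-O(1/k)$, each of 0 and 1 holds at least $k/8$ training points, and fewer than $k$ training points differ from $-L$. All of the latter are then neighbors of 1.

On the intersection of these events, (6) gives $T+LW\ge\hat x\ge1-1/50$. If $T\le22/23$, then $LW\ge1/50$. Otherwise $w(1)/w(0)\ge22/8>e$. Then $w(L)\ge e^{L-1}T/k$, and $W\ge T/e>1/3$. ∎

*Proof:* [Theorems 1 and 2 (Necessity)] We first describe how to combine a sequence of patterns into one bounded distribution.

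*Construction.* Start with $Z_0=0$ and $\sigma_0=1$. Suppose that $Z_{j-1}$ has finitely many atoms, and that the balls of radius $\sigma_{j-1}$ about them are disjoint. There is a $\kappa_j>0$ such that, for all large $n$, a ball of radius $\sigma_{j-1}/2$ contains at least $n/k$ sites at mutual distances at least $5\rho$, where $\rho=\kappa_jr_n\le\sigma_{j-1}/5$.

Choose a large sample size $n=n_j>n_{j-1}$ and a pattern $\nu_j$. For each atom $z$ of $Z_{j-1}$, of mass $\pi$, select $\lfloor\pi n/(4k)\rfloor$ such sites in $B(z,\sigma_{j-1}/2)$. Given $Z_{j-1}=z$, let $Z_j$ be a uniformly chosen site plus $\rho V_j$, where $V_j\sim\nu_j$ is independent of all earlier choices.

Each copy of the pattern has diameter at most $2\rho$, is at distance at least $3\rho$ from the others, and has mass $(4+o(1))k/n$. Draw a test point and $n$ training points from the law of $Z_j$. With probability at least $1/2$, the copy containing the test point holds between $3k$ and $5k$ training points. How large $n$ must be for this does not depend on $\nu_j$. Conditionally on the sites of all the points, the weights are then those of a trial from $\nu_j$ with length parameter

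$$\ell/\rho=\kappa_j^{-1}(\tau_n/k)^{1/d}.\tag{11}$$

Now choose $\sigma_j\le\sigma_{j-1}/4$ so small that the balls of radius $\sigma_j$ about the new atoms are disjoint. Require also that moving each of the $n_j+1$ points by at most $\sigma_j$ preserves all strict inequalities between distances, and changes the weights on any fixed set of $k$ indices by at most $1/j$ in $l_1$. This is possible because there are finitely many configurations, and a unique minimizer on the simplex depends continuously on the points.

The balls are nested. So $X=\lim Z_j$ exists, is bounded, satisfies $\|X-Z_j\|\le\sigma_j$, and determines every $V_j$. At sample size $n_j$, the weights for a sample from $X$ are within $1/j$ of those for the corresponding sample from $Z_j$, under some resolution of ties.

*Theorem 1.* Suppose that $\liminf\tau_n/k_n=0$. Take integers $M_j\ge M_0$ with $\sum1/M_j\le1/100$. Use the pattern of Lemma 5(a) with $M=M_j$, choosing $n_j$ so that $k\ge M_0M_j^2$ and (11) is at most $9^{-M_j}$.

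Let $A$ be the set of feature values for which some $V_j$ is marked, so that $\mu(A)\le1/100$. Let $P(Y=1\mid X)$ be 1 on $A$ and $0.49$ elsewhere.

For large $j$, with probability at least $1/40-1/100$, the test point is outside $A$ and the training points in $A$ have total weight at least $0.09$. Given such features and marks, $\hat Y$ has mean at least $0.535$. As $\hat Y\le1$, it exceeds $1/2$ with conditional probability at least $0.07$. The excess risk at $n_j$ is therefore at least $0.02\cdot0.07\cdot0.015$, and (d) fails.

*Theorem 2.* Suppose that its condition (a) fails.

- If $d=1$, then $\tau_n\le e^{-3\beta\sqrt k}$ infinitely often, for some $0<\beta\le M_0^{-1/2}$. With $M=\lfloor\beta\sqrt k\rfloor$, (11) is eventually at most $9^{-M}$ along this subsequence. Lemma 5(a) gives a weight of at least $M^2/(60k)\ge\beta^2/100$.
- If $d=2$, then (11) equals $\kappa_j^{-1}(\tau_nk^3)^{1/2}k^{-2}$. So Lemma 5(b) applies for infinitely many $n$.
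- If $d\ge3$, then $\tau_n\le k^{1-2d\beta}$ infinitely often, for some $0<\beta<1$. Along this subsequence (11) is eventually at most $k^{-\beta}$, and Lemma 5(c) applies.

In each case there is a $c>0$, independent of $j$, with $P(\max_iw_i\ge c-1/j)\ge1/40$ at sample size $n_j$. So (b) fails, and (c) fails with it. ∎

*Proof:* [Theorems 3 and 4 (Positive Assertions)] Fix $\lambda$. For $b\ge1$, partition $B(0,b)$ into at most $Cb^d$ sets of diameter at most $\ell$. If $X$ lies in one of them and $R>\ell$, that set holds at most $k$ of the $n+1$ points. By exchangeability, this has probability at most $k/(n+1)$ for each set. Taking $b=(n/k)^{1/(s+d)}$ gives
$$P(R>\ell)\le b^{-s}E\|X\|^s+Cb^dk/n\le C(k/n)^{s/(s+d)}.$$

Jensen's inequality gives $|\hat Y|^p\le\sum w_i|Y_i|^p$. On $\{R\le\ell\}$ use $w_i\le e^{2q}/k$, and elsewhere use $w_i\le1$. Lemma 2 and Hölder's inequality yield
$$\|\hat Y\|_{L^r}\le C\Big[1+k^{1/p}(k/n)^{\frac{s}{s+d}(\frac1r-\frac1p)}\Big]\|Y\|_{L^p},$$
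with $C$ independent of the response. The bracket is bounded when $k=O(n^{\gamma^*})$.

Write $Y$ as a bounded response plus a response of small $L^p$ norm. Theorem 1 handles the first and the displayed bound handles the second. This proves Theorem 3(a).

If $X$ is bounded and $\liminf\lambda_n>0$, then (5) gives $w_i\le C/k$. Thus $\|\hat Y\|_{L^p}\le C\|Y\|_{L^p}$, and the same truncation proves sufficiency in Theorem 4(b). ∎

*Proof:* [Theorems 3 and 4 (Counterexamples)] At stage $j\ge1$ choose a large sample size $n=n_j$, a number $L_j\in[3,\ln k]$, and an integer $G_j\ge1$. Take $G_j$ copies of the pattern in Lemma 5(d), each dilated by $\rho_j=150L_j\ell$ and given mass $4k/n$. Their total mass is $\pi_j=4G_jk/n$, which we shall keep below $2^{-j-1}$.

Place these copies in the shell $\Delta_j\le\|x\|\le2\Delta_j$. The radii $\Delta_0=1,\Delta_1,\dots$ will be monotone, with consecutive terms differing by a factor of at least 4. Spread the unused mass uniformly over the shell with index 0. If

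$$\Delta_j\ge CG_j^{1/d}\rho_j,\tag{12}$$

each copy can be placed at distance at least $3\rho_j$ from the rest of the support.

Let $Y=y_j>0$ on the marked atoms of stage $j$, where $y_j^p=2^{-j}e^{L_j}/\pi_j$, and let $Y=0$ elsewhere. Then $Y=m(X)$ and $E|Y|^p=1$.

At sample size $n_j$, the test point belongs to stage $j$ with probability $\pi_j$. Its copy holds between $3k$ and $5k$ training points with conditional probability at least $1/2$. Lemma 5(d) gives, for $1\le r\le p$,

$$E|\hat Y(X)-m(X)|^r\ge c\pi_j(y_j/L_j)^r=c\,2^{-jr/p}\pi_j^{1-r/p}e^{rL_j/p}L_j^{-r}.\tag{13}$$

Replace each atom of stage $j$ by the uniform distribution on a sufficiently small ball, keeping its mass and response. By the continuity argument used earlier, (13) persists with $c$ halved. Now $X$ has a density. It remains to choose the parameters.

*Theorem 3(b).* Work along the subsequence on which $k\ge n^\gamma$, and put $u=n/k\to\infty$. Necessarily $\gamma<1$, and $L=\frac{\gamma}{1-\gamma}\ln u$ satisfies $L\le\ln k$. The inequality $\gamma>\gamma^*$ is equivalent to
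$$\frac{r\gamma}{1-\gamma}>\frac{(p-r)s}{s+d}.$$
So we can choose $0<\alpha<d/(s+d)$ with $r\gamma/(1-\gamma)>(p-r)(1-\alpha)$.

Take $G=\lceil u^\alpha\rceil$ and equality in (12). Along the subsequence, $\pi$ has order $u^{\alpha-1}$, and
$$\Delta\to\infty,\qquad\pi\Delta^s\to0,\qquad\pi^{1-r/p}e^{rL/p}L^{-r}\to\infty.$$
Choose $n_j$ so large that the placement conditions hold, $\pi_j\Delta_j^s\le2^{-j-1}$, and the right side of (13) exceeds $j$. Then $E\|X\|^s<\infty$ and the error is unbounded.

*Theorem 4.* Take $r=p$, $G_j=1$ and $L_j=j+2$. The right side of (13) is $c2^{-j}e^{j+2}(j+2)^{-p}$, which tends to infinity.

For (a), take $\Delta_j=C4^j$ with $C$ large enough for (12). Then choose $n_j$ so large that $k\ge e^{L_j}$ and $\pi_j(1+\psi(3\Delta_j))\le2^{-j-1}$. This gives $E\psi(\|X\|)<\infty$.

For necessity in (b), suppose that $\liminf\lambda_n=0$. Take $\Delta_j=4^{-j}$, and choose a large $n_j$ at which $\lambda_{n_j}$ is small enough for (12). The resulting $X$ is bounded. ∎
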